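# Error Estimates for Forward Selection on Regular Scenario Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heitsch and Römisch tested their scenario reduction algorithms on *regular* binary and ternary scenario trees with the maximum norm, and found fast forward selection to be the most accurate. We ask how far from optimal this algorithm can be on such trees. If $n$ of the $N=d^K$ scenarios are kept, $d\in\{2,3\}$, its error exceeds the minimal one by a factor of order at most $\sqrt{1+\log(N/n)}$. This order is attained for every $n=d^m$ with $d-1\le m<K$, however ties are broken. On the same trees the factor drops to $1+\varepsilon$ once the algorithm may select $n(C+\ln(1/\varepsilon))$ scenarios, where $C$ is an absolute constant. The proofs rest on two further results. For every finitely supported distribution and every metric cost, the error after $n$ steps of forward selection is at most 14 times the smallest radius with which $n$ balls cover the support. For all regular binary and ternary trees and all $n$, an explicit formula gives the minimal distance up to absolute constants.

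**Key Words:** stochastic programming, scenario reduction, forward selection, scenario tree, error estimate

**MSC:** 90C15, 90C59

## 1 Introduction

Consider a stochastic program
$$\min\Big\{\int f_0(\omega,x)\,P(d\omega): x\in\mathcal X\Big\},$$
where $P$ is supported by a set $\Xi$ of $N$ scenarios and $f_0(\cdot,x)$ is Lipschitz continuous, uniformly in $x$, with respect to a metric $c$ on $\Xi$. If $P$ is replaced by a measure on a subset $S\subset\Xi$, the change of the optimal value is controlled by the Kantorovich distance of the two measures. With the best weights on $S$ this distance equals
$$D(S):=\mathbb E\,c(X,S),\qquad c(x,S):=\min_{y\in S}c(x,y),$$
where $X$ has distribution $P$ [6]. Optimal scenario reduction asks for
$$D_n^{min}:=\min\{D(S): S\subset\Xi,\ \#S=n\}.\tag{1}$$
*Forward selection* [6], implemented in [9] as fast forward selection, starts from $S_0=\emptyset$ and puts
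$$u_t\in\arg\min_{y\in\Xi\setminus S_{t-1}}D(S_{t-1}\cup\{y\}),\qquad S_t:=S_{t-1}\cup\{u_t\},\qquad F_t:=D(S_t).\tag{2}$$

Lacking error estimates, Heitsch and Römisch [9] assessed their algorithms on regular binary and ternary trees with the maximum norm. Under a condition on three consecutive levels they computed $D_n^{min}$ for $n\ge N/4$ and $n\ge 2N/9$, respectively. In these ranges forward selection was nearly optimal in their experiments. For deeper reductions the optimum was unknown, apart from $n=1$. This suggests the question of the present paper: *is forward selection nearly optimal on every regular tree and for every $n$, and if not, how much can it lose?*

The general results known to us do not decide this. On arbitrary distributions the ratio $F_n/D_n^{min}$ is unbounded [14]. The classical analysis of greedy algorithms [13] (see [10] for problem (1)) reaches the level of $D_n^{min}$ only after about $n\ln(D_1^{min}/D_n^{min})$ steps. For greedy quantization in $\mathbb R^s$, estimates of order $n^{-1/s}$ are proved in [7,12]. For a regular tree with $K$ levels, however, $s=K$ and $n^{-1/s}\ge 1/3$ for all $n\le N$.

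In Section 2 we prove an estimate that holds for every metric, does not involve the dimension and needs no additional steps:
$$F_n\le 7\pi_n .$$
Here $\pi_n$ is the largest possible minimal distance among $n+1$ scenarios. In Section 3 we determine $D_n^{min}$ up to absolute constants for all regular binary and ternary trees with the maximum norm and all $n$. In Section 4 we answer the question. For $d\in\{2,3\}$, $N=d^K$ and $n=d^m$ with $d-1\le m<K$,
$$\frac1{12000}\sqrt{\log_d\frac Nn}\ \le\ \sup\frac{F_n}{D_n^{min}}\ \le\ 5544\sqrt{1+\log_d\frac Nn},\tag{3}$$
where the supremum is over all regular trees of degree $d$ with $K$ levels. The upper bound holds for all $n<N$. We also show that the loss on these trees is bounded if a constant multiple of $n$ scenarios is selected, or if the ordered step sizes have bounded successive ratios. We have not tried to optimize the constants.

## 2 Forward Selection

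In this section $c$ is any metric and $P$ is any distribution with finite support $\Xi$. Throughout the paper, statements on forward selection hold for every way of breaking ties in (2). We set
$$\pi_n:=\max_{T\subset\Xi,\ \#T=n+1}\ \min_{x,y\in T,\ x\ne y}c(x,y)\qquad(1\le n<N),$$
and $\pi_n=F_n=D_n^{min}=0$ for $n\ge N$.

We first recall some standard facts [10,13]. Let $\rho_t(x):=c(x,S_t)$. The *gain* of step $t\ge2$ is
$$g_t:=F_{t-1}-F_t=\max_{y\in\Xi}\mathbb E\big(\rho_{t-1}(X)-c(X,y)\big)_+ .\tag{4}$$
Since $\rho_t$ is nonincreasing in $t$, so is $g_t$. Hence $t\mapsto F_t$ is convex. For $Z\subset\Xi$ we have $\rho_t(x)\le c(x,S_t\cup Z)+\sum_{z\in Z}(\rho_t(x)-c(x,z))_+$, and therefore
$$F_t\le D(S_t\cup Z)+\#Z\cdot g_{t+1}\qquad(1\le t<N).\tag{5}$$
If $Z$ solves (1), this gives $F_{t+1}-D_n^{min}\le(1-\frac1n)(F_t-D_n^{min})$. Iterating,
$$F_{t+s}\le D_n^{min}+e^{-s/n}F_t\qquad(t\ge1,\ s\ge0).\tag{6}$$

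Our main tool says that forward selection cannot profit many times from scenarios lying close to earlier choices.

**Lemma 2.1 (close steps)**
*Let $\Delta>0$, and let $2\le t_1<\dots<t_W$ be steps with $c(u_{t_i},S_{t_i-1})\le\Delta$. Then $g_{t_i}\le 6\Delta/i$ for $i=1,\dots,W$.*

**Proof:** Put $v_i:=(\rho_{t_i-1}(X)-\rho_{t_i}(X))/\Delta$ and $\gamma_i:=\mathbb Ev_i=g_{t_i}/\Delta>0$. By the triangle inequality, $0\le v_i\le1$.

Let $k\le r$. On the event $\{v_r>0\}$ we have $c(X,u_{t_r})=\rho_{t_r}(X)$, and hence
$$\rho_{t_k-1}(X)-c(X,u_{t_r})\ge\Delta(v_k+\dots+v_r).$$
Using $y=u_{t_r}$ in (4) at step $t_k$, and then $1_{\{v_r>0\}}\ge v_r$, we get
$$\gamma_k\ge\mathbb E\big[1_{\{v_r>0\}}(v_k+\dots+v_r)\big]\ge\mathbb E\big[v_r(1+v_k+\dots+v_{r-1})\big].$$
We sum over $r=k,\dots,i$. With $l:=i-k+1$ and $U:=v_k+\dots+v_i$, and since $v_r^2\le v_r$,
$$l\gamma_k\ge\mathbb E\Big[U+\tfrac12\Big(U^2-\sum_{r=k}^iv_r^2\Big)\Big]\ge\tfrac12\big(\mathbb EU+(\mathbb EU)^2\big).$$
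The gains are nonincreasing, so $\mathbb EU\ge l\gamma_i$. Thus
$$2\gamma_k\ge\gamma_i(1+l\gamma_i).$$
Now choose $i$ such that $i\gamma_i$ is maximal, and let $k=\lceil i/2\rceil$. Then $\gamma_k\le2\gamma_i$ and $l\ge i/2$. It follows that $4\ge1+i\gamma_i/2$, i.e., $i\gamma_i\le6$. □

**Theorem 2.2 (packing estimate)**
*For every $n\ge1$ we have $F_n\le7\pi_n$. In particular, $F_n\le14r$ if $\Xi$ can be covered by $n$ balls of radius $r$.*

**Proof:** Let $n<N$ and $\Delta:=\pi_n$. Let $W$ be the number of steps $t\in\{2,\dots,n\}$ with $c(u_t,S_{t-1})\le\Delta$. The other $n-W$ selected scenarios have mutual distances greater than $\Delta$. Extend them by a set $Z$ to a maximal subset of $\Xi$ with this property.

By the definition of $\pi_n$ the extended set has at most $n$ elements, so $\#Z\le W$. By maximality, $D(S_n\cup Z)\le\Delta$. Lemma 2.1 and the monotonicity of the gains give $Wg_{n+1}\le6\Delta$. Now (5) yields $F_n\le7\Delta$.

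For the second claim, two of any $n+1$ scenarios lie in the same ball, so $\pi_n\le2r$. □

The theorem would be false with any constant below 1, as the uniform distribution on $N\gg n$ equidistant scenarios shows.

Simultaneous backward reduction [9] repeatedly deletes a scenario whose removal increases $D$ least. Its approximation ratio is $\mathcal O(\log N)$ for every metric [3]. Nevertheless, it satisfies no estimate like Theorem 2.2.

**Proposition 2.3**
*For every $s\in\mathbb N$ there are $P$ and $n$ with $\pi_n\le2$ such that simultaneous backward reduction, with suitably broken ties, returns $n$ scenarios with error $s/2$.*

**Proof:** Let $r=2^s-1$, let $P$ be uniform on $\{0,1\}^r$ with the $\ell_1$-distance, and let $n=2^{r-s}$. A ball of radius 1 has $2^s$ points. Hence $n+1$ such balls cannot be disjoint, and $\pi_n\le2$.

Put $R_j:=\{x:x_1=\dots=x_j=0\}$, and let the current set $S$ satisfy $R_{j+1}\subsetneq S\subset R_j$. Deleting any $y\in S$ increases $c(x,S)$ by at least 1 for the $2^j$ points $x$ whose projection onto $R_j$ is $y$. If $y\notin R_{j+1}$, these increases equal 1 and there are no others. So the algorithm may pass through $R_0,R_1,\dots,R_s$. Finally, $\#R_s=n$ and $D(R_s)=s/2$. □

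## 3 Minimal distances of regular trees

From now on $d\in\{2,3\}$. Let $\xi_1,\dots,\xi_K$ be independent and uniformly distributed on $\{-1,1\}$ if $d=2$ and on $\{-1,0,1\}$ if $d=3$. Given step sizes $\delta^1,\dots,\delta^K>0$, the *regular tree* of [9] is the distribution of
$$X=(X^0,\dots,X^K),\qquad X^k=\sum_{j=1}^k\delta^j\xi_j .$$
It has $N=d^K$ equally likely scenarios. As in [9], $c(x,y)=\|x-y\|$ is given by the maximum norm.

We rank the levels by decreasing step size and denote the ordered step sizes by $a_1\ge\dots\ge a_K$. For $0\le m\le K$ put
$$\sigma_m:=\Big(\sum_{i>m}a_i^2\Big)^{1/2},\qquad\varphi_m:=\min_{0\le j\le m}\frac{\sigma_j}{\sqrt{m-j+1}}.\tag{7}$$
Let $m\ge1$. According to whether the minimum is attained at some $j<m$ or at $j=m$, we have
$$\varphi_{m-1}\le\sqrt2\,\varphi_m\qquad\text{or}\qquad\varphi_m=\sigma_m.\tag{8}$$
Moreover, $\sigma_j^2\ge(m-j)a_m^2$ for $j<m$, and $\varphi_{m-1}\le\sigma_{m-1}\le a_m+\sigma_m$. Hence, in both cases,
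$$a_m\le\varphi_{m-1}\le a_m+\sqrt2\,\varphi_m.\tag{9}$$

An *$m$-cell* is the set of scenarios with prescribed values $\xi_k$ on the $m$ highest ranked levels. There are $d^m$ such cells, each of probability $d^{-m}$. The difference of two scenarios from different $m$-cells has an increment of modulus at least $a_m$, so
$$\|x-y\|\ge a_m/2\quad\text{if $x$ and $y$ lie in different $m$-cells.}\tag{10}$$
The *$m$-skeleton* $Z_m$ of $X$ is the path obtained by setting $\xi_k=0$ on all other levels. It depends only on the cell and need not be a scenario. The remainder $X-Z_m$ is independent of $Z_m$, and Doob's inequality gives
$$\mathbb E\|X-Z_m\|\le2\sigma_m.\tag{11}$$
Averaging over an independent copy of $X-Z_m$, we find a value $y$ of it with $\mathbb E\|X-Z_m-y\|\le4\sigma_m$. We call the scenario $Z_m+y$ the *representative* of the cell of $X$. If $R(x)$ is the distance of $x$ from the representative of its cell, then
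$$\mathbb E[R(X)\mid X\in G]\le4\sigma_m\quad\text{for every $m$-cell }G.\tag{12}$$

We need the following approximation lemma, which is proved in the Appendix.

**Lemma 3.1**
*Let $b_1,\dots,b_K\ge0$, $\sigma^2=\sum_jb_j^2$ and $Y^k=\sum_{j\le k}b_j\xi_j$. For every integer $l\ge0$ there is a set $A\subset\mathbb R^{K+1}$ with $\#A\le2^l$ and $\mathbb E\min_{y\in A}\|Y-y\|\le212\,\sigma/\sqrt{l+1}$.*

**Theorem 3.2 (minimal distance)**
*Let a regular binary or ternary tree be given. For $1\le n\le N$ let $m=\lceil\log_dn\rceil$ and*
$$\Phi_n:=\Big(1-\frac n{d^m}\Big)a_m+\varphi_m,$$
*where the first term is $0$ for $n=1$. Then*
$$\tfrac1{44}\,\Phi_n\le D_n^{min}\le600\,\Phi_n .$$

**Proof:** *Upper bound.* Let $j$ attain the minimum in (7), and apply Lemma 3.1 to $X-Z_j$ with $l=m-j$. Adding the $d^j$ values of $Z_j$ to the points of $A$ gives at most $d^m$ points. Replacing each of them by a nearest scenario at most doubles its distance from any scenario. Hence
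$$D^{min}_{d^m}\le424\,\varphi_m\qquad(0\le m\le K).\tag{13}$$
This settles $n=1$, so let $m\ge1$. In the first case of (8), $D_n^{min}\le424\varphi_{m-1}\le600\varphi_m$. In the second case we keep $n$ representatives of $m$-cells, among them the $d^{m-1}$ that move upwards on the level of rank $m$. Every other representative is within $2a_m$ of one of these. By (12),
$$D_n^{min}\le4\sigma_m+2(1-n/d^m)a_m\le4\Phi_n.$$

*Lower bound.* At least $d^m-n$ of the $m$-cells contain no retained scenario. By (10),
$$D_n^{min}\ge\tfrac12(1-n/d^m)a_m.\tag{14}$$
If $\varphi_m=0$ we are done. Otherwise let $\varepsilon:=\varphi_m/21$. We claim that every scenario $y$ satisfies
$$\mathbb P(\|X-y\|<\varepsilon)\le d^{-m-1}.\tag{15}$$
Let $\delta^k\eta_k$ be the increments of $y$. Call level $k$ *large* if $\delta^k\ge2\varepsilon$, and let $j$ be the number of large levels. If $\|X-y\|<\varepsilon$, then $\xi_k=\eta_k$ on all large levels. This has probability $d^{-j}$, which proves (15) for $j>m$.

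Let $j\le m$. Run through the remaining levels in time order and collect them in groups, closing a group as soon as its sum of $(\delta^k)^2$ reaches $437\varepsilon^2$. For each closed group, and for the unfinished rest, this sum is less than $441\varepsilon^2=\varphi_m^2$. The total is $\sigma_j^2\ge(m-j+1)\varphi_m^2$, so there are at least $m-j+1$ closed groups.

If $\|X-y\|<\varepsilon$, the large levels contribute nothing to $X-y$. Hence every closed group $I$ satisfies
$$\Big|\sum_{k\in I}\delta^k(\xi_k-\eta_k)\Big|<2\varepsilon.\tag{16}$$
We use the Berry–Esseen inequality in the following form [1]: for independent centered summands bounded by $b$ and of total variance $s^2$, the distribution function of the sum differs from that of $\mathcal N(0,s^2)$ by at most $b/s$. Here $b=2\varepsilon$ and $s^2\ge\frac23\cdot437\varepsilon^2>(17\varepsilon)^2$. So (16) has probability at most
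$$\frac{4\varepsilon}{\sqrt{2\pi}\,s}+\frac{4\varepsilon}s<\frac13.$$
By independence, the probability in (15) is at most $d^{-j}3^{-(m-j+1)}\le d^{-m-1}$, as claimed.

By (15), any $n\le d^m$ scenarios leave probability at least $1/2$ at distance at least $\varepsilon$. Thus $D_n^{min}\ge\varphi_m/42$. Together with (14) this gives $\Phi_n\le44D_n^{min}$. □

In particular, permuting the step sizes changes $D_n^{min}$ by at most an absolute factor. For unit steps and $m<K$ we get $\varphi_m=\sqrt{K/(m+1)}$. This agrees with the quantization rate $(\log n)^{-1/2}$ known for Brownian motion [4,5] and for classes of Itô processes [8]. The use of small ball probabilities for the lower bound follows [4].

Next we compare $\pi_n$ with the minimal distance. The counting is modeled on that for Lipschitz functions in [11].

**Proposition 3.3**
*For a regular binary or ternary tree and $0\le m\le K$ we have $\pi_{d^m}\le9\sqrt{K-m}\;\varphi_m$.*

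**Proof:** Let $m<K$, let $j$ attain the minimum in (7), and put $l=m-j$. Then $a_{j+1}\le\varphi_m$. This is clear for $j=m$. For $j<m$ it follows from $\sigma_j^2=(l+1)\varphi_m^2$ and $\sigma_{j+1}^2\ge l\varphi_m^2$. By the Cauchy–Schwarz inequality and $K-j\le(l+1)(K-m)$,
$$\tau:=\sum_{i>j}a_i\le\sqrt{K-j}\,\sigma_j\le(l+1)\sqrt{K-m}\,\varphi_m .$$
Let $Y=X-Z_j$ and $r=\lfloor l/2\rfloor$. Cut the time axis whenever the sum of the step sizes of $Y$ since the last cut exceeds $\tau/(r+1)$. There are at most $r$ cuts, and on each piece the step sizes of $Y$ sum to at most
$$\lambda:=\frac\tau{r+1}+\varphi_m\le3\sqrt{K-m}\,\varphi_m.$$
Classify the scenarios by $Z_j$ and by the integers $\lfloor Y^k/\lambda\rfloor$ at the cuts $k$. Starting from $0$, these integers change by at most 1 from one cut to the next. So there are at most $d^j3^r\le d^m$ classes.

Two scenarios of the same class differ by less than $\lambda$ at time 0 and at every cut, hence by at most $3\lambda$ everywhere. Two of any $d^m+1$ scenarios belong to the same class, so $\pi_{d^m}\le3\lambda$. □

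## 4 Worst-Case Results

**Theorem 4.1 (approximation ratio)**
*For every regular binary or ternary tree and $1\le n\le N$,*
$$F_n\le5544\sqrt{1+\log_d(N/n)}\;D_n^{min}.$$

**Proof:** Since $F_1=D_1^{min}$, let $n\ge2$, $m=\lceil\log_dn\rceil$ and $M=d^m$. Write $n=(1-\theta)M+\theta M/d$, where $0\le\theta\le\min\{1,2(1-n/M)\}$. By convexity, Theorem 2.2, Proposition 3.3 and (9),
$$F_n\le(1-\theta)F_M+\theta F_{M/d}\le63\sqrt{K-m+1}\,\big((1-\theta)\varphi_m+\theta\varphi_{m-1}\big)\le126\sqrt{K-m+1}\;\Phi_n.$$
It remains to use Theorem 3.2 and $K-m\le\log_d(N/n)$. □

To show that the square root is needed, we use many tiny steps followed by a few large ones. Most scenarios are then close to a skeleton, while rare ones drift far away from all skeletons. As in the counterexample of [14], forward selection spends a choice on a point between the clusters. Here this point has to be supplied by the tree itself.

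**Example 4.2 (binary tree)**
Let $d=2$, $K=L+1$, $\delta^1=\dots=\delta^L=1/L$ and $\delta^K=2$. *Then $u_1$ has distance at least 1 from both 1-skeletons.*

Indeed, every scenario $y$ has $|y^K|\ge1$. Equality holds only for $y=\pm y_*$, where $y_*$ moves down $L$ times and then up. By the symmetry of $X^K$,
$$D(\{y\})\ge\mathbb E|X^K-y^K|=\mathbb E\max\{|X^K|,|y^K|\}\ge\mathbb E|X^K|=2,$$
and the last inequality is strict unless $y=\pm y_*$.

For $k\le L$ the difference $X^k-y_*^k$ is nondecreasing and lies in $[0,2]$. The last step leaves it unchanged or lowers it by 4. Hence $\|X-y_*\|=|X^K-y_*^K|$ and $D(\{\pm y_*\})=2$. So $u_1=\pm y_*$. At level $L$ this scenario has modulus 1, whereas the skeletons vanish.

**Example 4.3 (ternary tree)**
Let $d=3$, $K=L+2$, $L\ge144^2$, $\delta^1=\dots=\delta^L=1/L$ and $\delta^{L+1}=\delta^{L+2}=2$. *Then $u_2$ has distance at least $1/18$ from all nine 2-skeletons.*

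By symmetry,
$$D(\{y\})=\tfrac12\mathbb E(\|X-y\|+\|X+y\|)\ge\mathbb E\max\{\|X\|,\|y\|\}.$$
Since $\mathbb P(X=0)>0$, it follows that $u_1=0$. Therefore $u_2$ maximizes $\gamma(y):=\mathbb E(\|X\|-\|X-y\|)_+$ over $\Xi$. Define $\gamma^\circ$ in the same way with $Z_2$ in place of $X$. Then $\gamma^\circ$ is 1-Lipschitz, and $|\gamma-\gamma^\circ|\le4/\sqrt L$ by (11).

The skeletons vanish up to level $L$, and their last two coordinates are
$$(0,0),\quad\pm(0,2),\quad\pm(2,0),\quad\pm(2,2),\quad\pm(2,4).$$
Their mutual distances are at least 2, and only $\pm(2,4)$ have norm greater than 2. So a skeleton $z$ has $9\gamma^\circ(z)\le4$. In fact, either $z=\pm(2,4)$ and only $z$ contributes, or $z$ contributes at most 2 and one of $\pm(2,4)$ contributes at most 2.

The scenario $y_*$ with $\xi=(1,\dots,1,0,1)$ ends with $(1,3)$. It has distance 1 from each of the skeletons $(0,2)$, $(2,2)$ and $(2,4)$, so $9\gamma^\circ(y_*)\ge1+1+3=5$. Consequently
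$$\gamma^\circ(u_2)\ge\frac59-\frac8{\sqrt L}\ge\frac49+\frac1{18},$$
and the Lipschitz property gives the claim.

**Theorem 4.4 (sharpness)**
*Let $d\in\{2,3\}$, $d-1\le m<K$ and $M=d^m$. There is a regular tree of degree $d$ with $K$ levels and nondecreasing step sizes such that*
$$F_n\ge\Big(\frac{\sqrt{K-m}}{8000}-\frac12\Big)D_M^{min}\qquad\text{for all }n\le\tfrac{55}{54}M.$$

**Proof:** Put $L=K-m$. We may assume $\sqrt L>4000$, since otherwise the claim is trivial. Let $b=d-1$ and $h=m-b$. We call the tree of Example 4.2 or 4.3 the *base tree*. In both examples the $b$-th selected scenario has distance at least $1/18$ from all $b$-skeletons.

Append $h$ further levels to the base tree, each with step size $5N$ times the sum of all earlier step sizes, where $N=d^K$. On an $h$-cell together with its $m$-skeletons, deleting the last $h$ coordinates preserves distances. So every $h$-cell is a copy of the base tree. We call an $h$-cell *fresh* if the scenarios selected in it, in their order, form a run of forward selection on the base tree.

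We first show that at least $d^{h-1}\ge M/27$ cells are fresh. This is trivial for $h=0$, so let $h\ge1$. For $1\le i\le h$, the $i$-cells have diameter at most $\Delta_i:=2\sum_{j>i}a_j$, and their mutual distances are at least $a_i/2>N\Delta_i$. Selecting a scenario in an $i$-cell already visited gains at most $\Delta_i$. Selecting one in an unvisited $i$-cell gains at least $a_i/(2N)>\Delta_i$. Thus no $i$-cell is visited twice before all of them have been visited.

In each $(h-1)$-cell consider the $h$-cell $G$ whose first visit comes last. Before that visit, the other $h$-cells in the same $(h-1)$-cell have been visited, and so have all $(h-1)$-cells. From then on every $x\notin G$ is closer to a selected scenario than to $G$. Moreover, every $x\in G$ is closer to all points of $G$ than to any point outside. For the current set $S$ and $y\in G$, the value $D(S\cup\{y\})$ therefore equals
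$$\mathbb E\big[1_{\{X\in G\}}\,c(X,(S\cap G)\cup\{y\})\big]$$
plus a term independent of $y$. Hence these $d^{h-1}$ cells $G$ are fresh.

Now say that a scenario in $S_n$ *serves* an $m$-skeleton if their distance is less than $1/18$, and call it *idle* if it serves none. By the argument for (10), a scenario serves at most one skeleton, and this skeleton belongs to the same $h$-cell. Let $\mu$ be the number of unserved skeletons. The number of idle scenarios is then at most $n-(M-\mu)\le\mu+M/54$.

If all $d^b$ skeletons of a fresh cell are served, the cell contains at least $d^b\ge b$ selected scenarios, and the $b$-th of them is idle. So every fresh cell has an unserved skeleton or an idle scenario. It follows that $2\mu+M/54\ge M/27$, i.e., $\mu\ge M/108$.

Since $\sigma_m=1/\sqrt L$, (11) and (12) give
$$F_n\ge\frac1{108}\cdot\frac1{18}-\frac2{\sqrt L},\qquad D_M^{min}\le\frac4{\sqrt L}.$$
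The assertion follows. □

We always have $F_M\ge D_M^{min}$, so Theorem 4.4 gives $\frac32F_M/D_M^{min}\ge\sqrt{K-m}/8000$. Together with Theorem 4.1 this proves (3). Theorem 4.4 also shows that increasing the number of scenarios by the factor $55/54$ does not remove the loss. A sufficiently large constant factor does.

**Theorem 4.5 (bounded loss)**
*There is an absolute constant $C$ such that the following holds for every regular binary or ternary tree and $1\le n\le N$.*

*(a) If $0<\varepsilon\le1$ and $t\ge n(C+\ln(1/\varepsilon))$, then $F_t\le(1+\varepsilon)D_n^{min}$.*

*(b) If $q\ge1$ and $a_j\le q\,a_{j+1}$ for all $j<K$, then $F_n\le C(q+2)^{16}D_n^{min}$.*

**Proof:** Let $B=425$ and $A=64B+2$. We show by induction that
$$F_{Ad^m}\le B\varphi_m\qquad(0\le m\le K).\tag{17}$$
For $m=0$, already $F_1\le424\varphi_0$ by (13). Let $m\ge1$, $M=d^m$, $a=a_m$ and $t_0=Ad^{m-1}$, so that $F_{t_0}\le B\varphi_{m-1}$. We may assume $AM<N$. At least $AM/2$ steps lie between $t_0$ and $AM$.

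*Case (1): $a\le128\varphi_m$.* Then $\varphi_{m-1}\le130\varphi_m$ by (9). From (6) and (13),
$$F_{AM}\le424\varphi_m+130Be^{-A/2}\varphi_m\le B\varphi_m.$$

*Case (2): $a>128\varphi_m$.* By (8) and (9) we have $\varphi_m=\sigma_m$ and $F_{t_0}\le2Ba$. Suppose that the representative $z$ of an $m$-cell has $\rho_t(z)>a/8$. Then $\rho_t(x)-\|x-z\|\ge a/8-2R(x)$ on this cell, and (4) and (12) give
$$g_{t+1}\ge\frac{a/8-8\sigma_m}M>\frac a{16M}.$$
The gains after step $t_0$ sum to at most $2Ba$. So at time $t_1:=t_0+32BM$ all representatives satisfy $\rho_{t_1}(z)\le a/8$. Hence $\rho_{t_1}\le R+a/8$ on $\Xi$.

Call $x$ *inner* if $R(x)\le3a/8$. For inner $x$ we have $\rho_{t_1}(x)\le a/2$. By (10), selections from other $m$-cells do not change this value.

We match the $M$ cells with the steps $t_1+1,\dots,t_1+M$. A cell visited during this period is matched with the step of its first such visit, and the other cells are matched arbitrarily with the remaining steps. If $G$ is matched with step $t$, then $\rho_{t-1}=\rho_{t_1}$ on the inner points of $G$. Inserting the representative of $G$ into (4) yields
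$$g_t\ge\mathbb E\big[(\rho_{t_1}(X)-R(X))\,1_{\{X\in G,\ X\text{ inner}\}}\big].$$
At points that are not inner, $\rho_{t_1}\le\frac43R$. Summing over the $M$ steps, we obtain
$$F_{t_1+M}\le\tfrac43\,\mathbb ER(X)\le\tfrac{16}3\varphi_m.$$
Since $t_1+M=t_0+AM/2\le AM$, this completes the proof of (17).

Now let $m=\lceil\log_dn\rceil$. By (17) and Theorem 3.2, $F_{3An}\le44B\,D_n^{min}$. Thus (a) follows from (6) with $C=3A+\ln(44B)$.

For $m=K$, assertion (b) follows from Theorem 4.1. Let $m<K$. For $1\le j\le m$, (9) gives $a_j\le qa_{j+1}\le q\varphi_j$ and hence $\varphi_{j-1}\le(q+2)\varphi_j$. If $m\ge16$, then $n\ge Ad^{m-16}$ because $A<2^{15}$, and so $F_n\le B\varphi_{m-16}$. If $m<16$, then $F_n\le F_1\le B\varphi_0$. In both cases
$$F_n\le B(q+2)^{16}\varphi_m\le44B(q+2)^{16}D_n^{min},$$
and $44B\le C$. □

The test trees of Examples 4.1 and 4.2 in [9] satisfy the assumption of (b) with $q=2$. They thus belong to a class on which the ratio is bounded independently of $K$ and $n$, although our constants are too large to be informative for trees of that size. We have not determined the order of the worst ratio for $n$ between $\frac{55}{54}d^m$ and $d^{m+1}$, nor the worst ratio of simultaneous backward reduction on regular trees.

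## Appendix

**Proof (Lemma 3.1):** We use adaptive bisection in the manner of [2]. We may assume $\sigma>0$ and omit the levels with $b_j=0$. Let $v_k:=\sigma^{-2}\sum_{j\le k}b_j^2$, and let $f$ be the piecewise linear function on $[0,1]$ with $f(v_k)=Y^k$. It suffices to approximate $f$ uniformly by at most $2^l$ functions and to evaluate them at the points $v_k$.

For a dyadic interval $I=[\alpha,\beta]$ put $o(I):=\max_{u\in I}|f(u)-f(\alpha)|$. This is the largest modulus of a partial sum of $\sum_j\theta_jb_j\xi_j$, where $\theta_j\in[0,1]$ is the fraction of $[v_{j-1},v_j]$ lying in $I$. We have $\sum_j\theta_j^2b_j^2\le\sigma^2|I|$, so the full sum has fourth moment at most $3\sigma^4|I|^2$. By Doob's inequality,
$$\mathbb E\,o(I)^4\le(4/3)^4\cdot3\sigma^4|I|^2\le10\sigma^4|I|^2.$$
Let $\nu(\varepsilon)$ be the number of dyadic intervals with $o(I)>\varepsilon$. Then
$$\mathbb E\,\nu(\varepsilon)\le\sum_{p\ge0}\min\Big\{2^p,\ \frac{10\sigma^4}{\varepsilon^4}2^{-p}\Big\}\le4\sqrt{10}\,\frac{\sigma^2}{\varepsilon^2}\le\frac{13\sigma^2}{\varepsilon^2}.\tag{18}$$

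Let $\mathcal A(s,\varepsilon)$ be the set of step functions whose partition arises from $[0,1]$ by $s$ bisections, which vanish on the first interval, and whose jumps lie in $\{-\varepsilon,0,\varepsilon\}$. The partitions correspond to binary trees with $s$ inner nodes, so $\#\mathcal A(s,\varepsilon)\le4^s3^s$. Note that $\mathcal A(0,\varepsilon)=\{0\}$.

If $\nu(\varepsilon)\le s$, then $f$ is within $2\varepsilon$ of $\mathcal A(s,\varepsilon)$. To see this, bisect intervals as long as $o(I)>\varepsilon$, and use the value $\varepsilon\lfloor f(\alpha)/\varepsilon\rfloor$ on the final interval with left endpoint $\alpha$. If fewer than $s$ bisections were made, add further ones with jump 0.

Let $r=\lfloor l/4\rfloor$, and for $i\ge0$ put $\varepsilon_i=2^i\sigma/\sqrt{r+1}$ and $s_i=\max\{r-i,0\}$. The union $\mathcal A$ of the sets $\mathcal A(s_i,\varepsilon_i)$ has at most $\sum_{s=0}^r12^s\le16^r\le2^l$ elements. Let $i_*$ be the first $i$ with $\nu(\varepsilon_i)\le s_i$. By (18) and Markov's inequality,
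$$\mathbb P(i_*>i)\le13\cdot4^{-i}\,\frac{r+1}{s_i+1}\le13(i+1)4^{-i}.$$
Therefore $\mathbb E\,2^{i_*}=1+\sum_{i\ge0}2^i\,\mathbb P(i_*>i)\le53$. The expected distance of $f$ from $\mathcal A$ is at most
$$2\,\mathbb E\,\varepsilon_{i_*}\le\frac{106\,\sigma}{\sqrt{r+1}}\le\frac{212\,\sigma}{\sqrt{l+1}}.\qquad\square$$
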